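\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\B{{\mathbb{B}}}
\def\e{{\rm e}}
\def\meas{{\rm meas}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[Infinitely many terminal constraints]{Pontryagin principle and envelope theorem with infinitely many terminal constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study optimal control problems for ordinary differential equations in a Banach space, with an affine terminal constraint of possibly infinite rank, when the data are Lipschitz and are assumed differentiable only along the optimal process. Consider a constant linearization $x'=Ax+Bu$, $\Lambda x(T)=0$, given by bounded operators between Hilbert spaces, with unconstrained controls and a surjective linearized constraint. We prove that the Pontryagin principle holds for all Lipschitz remainders of size $O(r\omega(r))$ if and only if either $\Lambda B$ has a range of finite codimension, or $(A,B)$ has a finite controllability index $k\ge1$ modulo finite-dimensional subspaces and
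$\int_0 \omega(r)^{1/k}\,|\log\omega(r)|^{-1}\,r^{-1}dr<\infty$.
In the same setting, an envelope theorem (feasibility of the perturbed problems and a subgradient formula) holds exactly under the first alternative. The positive results extend to time-dependent linearizations in Banach spaces, when the optimal control is interior near the relevant end of the time interval.
\end{abstract}
\maketitle

\section{Introduction}
We consider the problem
\[
({\mathcal P})
\left\{
\begin{array}{cl}
{\rm Maximize} & J(x,u):=\int_0^T f^0(t,x(t),u(t))\,dt\\
{\rm subject\;to} & x'(t)=f(t,x(t),u(t)),\quad u(t)\in U,\\
\null & x(0)=\xi_0,\quad \Lambda x(T)=b.
\end{array}\right.
\]
The state lies in a Banach space $E$, and $\Lambda$ is a bounded linear map from $E$ onto a Banach space $W$. When $\dim W=\infty$ there are infinitely many scalar constraints. This is the case as soon as the final state of an infinite-dimensional system is prescribed.

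Blot and Yilmaz \cite{BY2}, continuing \cite{BY1} and the work of Halkin \cite{Ha} and Michel \cite{Mic}, obtain a Pontryagin principle and envelope theorems in Banach spaces without continuous differentiability. Their vector field is locally Lipschitz in the state, and it has to be Fr\'echet differentiable only along the optimal trajectory. The method rests on Brouwer's theorem and allows finitely many terminal constraints. With infinitely many constraints, the principle is known for continuously differentiable data, under a condition of finite codimension on the linearized problem \cite{FF,LY,LLZZ}. Our aim is to find out when these two generalizations can be made together.

For a constant linearization $(A,B,\Lambda)$ in Hilbert spaces, with unconstrained controls and a surjective linearized constraint, the answer is complete. Let the Lipschitz remainder of $f$ be $O(r\omega(r))$ at distance $r$ from the optimal process. Let $k\le\infty$ be the least integer such that $[B,AB,\dots,A^kB]$ has a range of finite codimension. There are three cases (Theorem \ref{thB}).
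\begin{itemize}
\item If $\Lambda B$ has a range of finite codimension, the principle holds for every modulus $\omega$.
\item Otherwise, if $k<\infty$, it holds for all such remainders exactly when
\begin{equation}\label{test}
{\mathcal I}_k(\omega):=\int_0\frac{\omega(r)^{1/k}}{|\log\omega(r)|}\,\frac{dr}{r}<\infty .
\end{equation}
\item In the remaining case it can fail even with a remainder $O(r^2)$.
\end{itemize}
The first condition is the qualification condition (LI) of \cite{BY2}, taken modulo a finite-dimensional subspace. In \cite{BY2}, (LI) serves to normalize the multipliers and to make them unique. Here it turns out to be the exact condition for their existence when no rate of differentiability is prescribed. It is also the exact condition for our envelope theorem, whatever the modulus (Theorems \ref{thC} and \ref{thD}). The counterexamples to the principle satisfy the assumptions of \cite[Theorem 2.1]{BY2} on $f^0$ and $f$, and they are $C^\infty$ in the state except at one point.

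Our positive results do not contain those of \cite{BY2}. We take affine terminal constraints, and we assume differentiability in the control on a short time interval. Unbounded generators are not treated.

Several tools are classical. Correcting an error on a sequence of shrinking time intervals is a standard method in controllability \cite{LR,LTT}; see the survey \cite{Ma}. The cost $\tau^{-k-1}$ of fast linear controls goes back to \cite{Se}. We combine this method with Schauder's theorem, which handles a finite-dimensional part, and with a superposition of disjoint pulses, which produces the logarithm in (\ref{test}). The shift in our counterexamples is borrowed from Kakutani's map without fixed point \cite{Ka}.

The paper is organized in the following way. In Section 2 we state the Pontryagin principle in Banach spaces and then the exact criterion. The next subsections contain the correction of the terminal state, the proof of the principle, and the counterexamples. In Section 3 we state and prove the envelope theorem and its converse.

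\section{Pontryagin principles}
\subsection{Pontryagin principle in Banach spaces}
$E$, $Y$ and $W$ are real Banach spaces, $\Omega\subset E$ is open, $U\subset Y$, and $\Lambda\in{\mathcal L}(E,W)$ is surjective. The mappings $f^0$ and $f$ go from $[0,T]\times\Omega\times U$ into $\R$ and $E$, and their variables are written $(t,\xi,\zeta)$. A {\it process} is a pair $(x,u)$ where $u$ is bounded and strongly measurable, $x$ is continuous, $f^0$ and $f$ are integrable along $(x,u)$, and the differential equation holds in integral form.

Let $(x_0,u_0)$ be a solution of $({\mathcal P})$. As in \cite{BY2}, we assume that $u_0$ is piecewise continuous with values in $U$, right-continuous on $[0,T[$ and left-continuous at $T$.

A {\it modulus} is a nondecreasing function $\omega:\,]0,\infty[\,\to\,]0,\infty[$ such that $\omega(0+)=0$ and $\omega(r)/r$ is nonincreasing. Every function that tends to $0$ at $0$ is dominated near $0$ by a modulus. The integral (\ref{test}) is taken over a small neighborhood of $0$. Codimensions are algebraic; recall that an operator range of finite codimension is closed.

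\vskip1mm\noindent
{\bf Conditions on the integrand and the vector field.}
\begin{itemize}
\item[{\bf (A1)}] $f^0$ and $f$ are continuous. Each point has a neighborhood on which $f$ is Lipschitz in $\xi$ and $f^0$ is Lipschitz in $(\xi,\zeta)$, uniformly in the other variables.
\item[{\bf (A2)}] The Fr\'echet differentials $A^0(t)$ of $f^0$ and $A(t)$ of $f$ with respect to $\xi$ exist at $(t,x_0(t),u_0(t))$, and they are piecewise continuous in $t$.
\item[{\bf (A3)}] There exist a modulus $\omega$, constants $C,\bar r>0$, a nondegenerate compact interval $I\subset[0,T]$ on which $u_0$ and $A$ are continuous, and $B\in C^0(I,{\mathcal L}(Y,E))$ with the following property. If $t\in I$ and $\|\xi\|+\|\zeta\|\le r\le\bar r$, then $(x_0(t)+\xi,u_0(t)+\zeta)\in\Omega\times U$ and
\[
\|f(t,x_0(t)+\xi,u_0(t)+\zeta)-f(t,x_0(t),u_0(t))-A(t)\xi-B(t)\zeta\|\le Cr\omega(r).
\]
\end{itemize}
We write $R(t,s)$ for the resolvent of $y'=A(t)y$.

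\vskip1mm\noindent
{\bf Conditions of finite codimension.}
\begin{itemize}
\item[{\bf (LI$_\infty$)}] $T\in I$, and the range of $\Lambda B(T)$ has finite codimension in $W$.
\item[{\bf (C$_k$)}] $0\in I$, and there exist a finite-dimensional subspace $N\subset E$ and a constant $C$ with the following property. For each compact interval $I'\subset I$ of length $\tau>0$ and each $e\in E$, some $v\in C^0(I',Y)$ satisfies
\[
\int_{I'}R(0,t)B(t)v(t)\,dt\in e+N,\qquad \|v\|_\infty\le C\tau^{-k-1}\|e\|.
\]
\end{itemize}
The Hamiltonian is $H(t,\xi,\zeta,p,\lambda):=\lambda f^0(t,\xi,\zeta)+p\cdot f(t,\xi,\zeta)$.

\begin{theorem}\label{thA}
Assume (A1), (A2), (A3) and one of the following conditions:
\begin{itemize}
\item[(a)] (LI$_\infty$);
\item[(b)] (C$_k$) and ${\mathcal I}_k(\omega)<\infty$, for some integer $k\ge1$.
\end{itemize}
Then there exist $\lambda_0\in\R$, $\mu\in W^*$ and a continuous, piecewise $C^1$ function $p:[0,T]\to E^*$ such that:
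\begin{itemize}
\item[(NN)] $(\lambda_0,\mu)\ne0$.
\item[(Si)] $\lambda_0\ge0$.
\item[(TC)] $p(T)=\mu\circ\Lambda$.
\item[(AE)] $p'(t)=-p(t)\circ A(t)-\lambda_0A^0(t)$ outside a finite set.
\item[(MP)] $H(t,x_0(t),u_0(t),p(t),\lambda_0)\ge H(t,x_0(t),\zeta,p(t),\lambda_0)$ for all $t\in[0,T]$ and $\zeta\in U$.
\end{itemize}
In case (b), optimality among piecewise continuous controls is sufficient.
\end{theorem}

\subsection{The exact criterion for a constant linearization}\label{ssconst}
Now let $E$, $Y$, $W$ be Hilbert spaces, $A\in{\mathcal L}(E,E)$ and $B\in{\mathcal L}(Y,E)$. The triple $(A,B,\Lambda)$ is {\it qualified} when $v\mapsto\Lambda\int_0^T\e^{(T-t)A}Bv(t)\,dt$ maps $C^0([0,T],Y)$ onto $W$. We set
\[
{\mathcal K}_j:Y^{j+1}\to E,\qquad {\mathcal K}_j(\zeta_0,\dots,\zeta_j):=B\zeta_0+AB\zeta_1+\dots+A^jB\zeta_j .
\]
The {\it index} $k$ of $(A,B)$ is the least $j\ge0$ such that ${\mathcal K}_j$ has a range of finite codimension, and $k=\infty$ if there is none. If $k=0$, then $\Lambda B$ has a range of finite codimension.

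Let ${\mathcal F}(\omega)$ be the set of continuous mappings $f:[0,T]\times E\times Y\to E$ such that, uniformly in $t$, $f$ is Lipschitz in $(\xi,\zeta)$ and
\[
f(t,\xi,\zeta)=A\xi+B\zeta+O(r\omega(r))\quad\text{as } r:=\|\xi\|+\|\zeta\|\to0 .
\]
Take $\Omega=E$, $U=Y$, $\xi_0=0$ and $b=0$. We say that {\it the principle is valid for $\omega$} when the conclusions of Theorem \ref{thA} hold whenever $f\in{\mathcal F}(\omega)$, the process $(x_0,u_0)=(0,0)$ solves $({\mathcal P})$, and $f^0$ satisfies (A1) and (A2).

\begin{theorem}\label{thB}
Let $(A,B,\Lambda)$ be qualified, let $k$ be the index of $(A,B)$, and let $\omega$ be a modulus. The principle is valid for $\omega$ if and only if one of the following conditions holds:
\begin{itemize}
\item[(a)] the range of $\Lambda B$ has finite codimension in $W$;
\item[(b)] $1\le k<\infty$ and ${\mathcal I}_k(\omega)<\infty$.
\end{itemize}
When both fail, there is a counterexample in which $f^0$ is linear in $\xi$ and independent of $\zeta$, and $f=A\xi+B\zeta+F(t,\xi)+G(\zeta)$. The maps $F(t,\cdot)$ and $G$ are uniformly Lipschitz, everywhere Fr\'echet differentiable, and $C^\infty$ outside the origin.
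\end{theorem}

For $\omega(r)=1/|\log r|$ near $0$, all the integrals ${\mathcal I}_k(\omega)$ diverge. This gives the following statement.

\begin{corollary}
For a qualified triple, the principle is valid for every modulus if and only if the range of $\Lambda B$ has finite codimension.
\end{corollary}

\begin{example}
Take as linearization $q^{(k+1)}=u$ in $\ell^2$, with $k\ge1$, and prescribe $q(T)$. The principle is valid for $\omega(r)=|\log r|^{-\sigma}$ exactly when $\sigma>k$. It is valid for $\omega(r)=|\log r|^{-k}(\log|\log r|)^{-\sigma}$ exactly when $\sigma>0$. If we add an uncontrolled state in $\ell^2$ with a free final value, the index becomes infinite and the principle is valid for no modulus.
\end{example}

\subsection{Exact correction of the terminal state}\label{sscorr}
To treat both cases of Theorem \ref{thA} together, we allow the initial condition $x(0)\in x_0(0)+E_0$, where $E_0$ is a subspace, and we prove in addition that $p(0)$ vanishes on $E_0$.

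In case (a) we take $E_0=\{0\}$, and we let $N$ be a complement of the range of $\Lambda B(T)$.

In case (b) we reverse time. The new problem has $E_0=\ker\Lambda$ and a prescribed final state, so that its constraint operator is the identity of $E$. If $\check p$ is an adjoint function for it, then $p(t):=-\check p(T-t)$ satisfies (AE) and (MP). Moreover $p(T)$ vanishes on $\ker\Lambda$, which gives (TC), and (NN) follows from (AE). The values of $u_0$ at its jumps play no role in the proof, since (MP) extends to these times by one-sided continuity.

Thus from now on $T\in I$ and $N\subset W$. In case (b), $W=E$, $\Lambda={\rm id}$, and (C$_k$) holds on $I$ with $R(T,t)$ in place of $R(0,t)$. We set
\[
y(t):=R(T,t)(x(t)-x_0(t)),\qquad v:=u-u_0,\qquad \tilde B(t):=R(T,t)B(t).
\]
On $I$ the differential equation becomes
\begin{equation}\label{eqy}
y'=\tilde B(t)v+{\mathcal N}(t,y,v).
\end{equation}
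We multiply $\omega$ by a constant and decrease $\bar r$. By (A1), (A3) and the compactness of $I$, we may then assume that $\omega(\bar r)\le1$ and that, for $\|y\|+\|v\|\le r\le\bar r$, the map ${\mathcal N}$ is continuous, is $L_0$-Lipschitz in $y$, and satisfies $\|{\mathcal N}\|\le r\omega(r)$.

Let $P$ be a bounded projection of $W$ onto $N$, and let $\B$ be the closed unit ball of $N$. We set $Q:={\rm id}-P$, $\kappa:=1+\|P\|$ and $\beta:=1+\sup_I\|\tilde B\|$.

We use the Bartle--Graves theorem in the form \cite[Proposition 7.2]{Mi}: a bounded linear surjection $S$ between Banach spaces has a continuous right inverse $\sigma$ such that $\|\sigma(e)\|\le2\inf\{\|v\|:Sv=e\}$.

\begin{proposition}\label{prop}
For every $s<T$ close enough to $T$ there exist $c,C_s>0$ such that, for every $K>0$, the following holds for all sufficiently small $\rho>0$. Let $\phi:\B\to E$ be continuous, with
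\[
\|\phi(\nu)\|\le K\rho,\qquad\|\Lambda\phi(\nu)-\rho\nu\|\le c\rho\qquad(\nu\in\B).
\]
Then there exist $\nu\in\B$ and a solution $(y,v)$ of (\ref{eqy}) on $[s,T]$ such that
\[
y(s)=\phi(\nu),\quad\Lambda y(T)=0,\quad\|v\|_\infty\le C_s\rho,\quad\|y\|_\infty\le(K+1)\rho .
\]
In case (b), $v$ is continuous.
\end{proposition}

\begin{proof}[Proof in case (a)]
Let $\sigma:QW\to Y$ be a continuous right inverse of $Q\Lambda B(T)$ with $\|\sigma(e)\|\le C_0\|e\|$. Take $s$ so close to $T$ that $(T-s)\beta(1+2\|P\Lambda\|)\le1$ and $\|Q\Lambda(\tilde B(t)-B(T))\|\le1/(4C_0)$ on $[s,T]$. Set $t_j:=T-2^{-j}(T-s)$, $\tau_j:=t_{j+1}-t_j$ and $c:=\kappa^{-1}\min\{1/2,\tau_0/C_0\}$. Starting from $y(s)=\phi(\nu)$, use the control
\[
v(t):=-\tau_j^{-1}\sigma(Q\Lambda y(t_j))\qquad(t_j\le t<t_{j+1}).
\]

For small $\rho$ we have $\|{\mathcal N}\|\le\rho$ and $\|Q\Lambda{\mathcal N}\|\le\rho/(4C_0)$ whenever $\|y\|\le(K+2)\rho$ and $\|v\|\le\rho$. So, as long as $\|v\|\le\rho$, the solution exists and satisfies $\|y'\|\le\beta\rho$ and $\|y\|\le(K+1)\rho$. The inequality $\|Q\Lambda y(t_j)\|\le\tau_j\rho/C_0$ holds for $j=0$. If it holds for $j$, then $\|v\|\le\rho$ on $[t_j,t_{j+1}[$ and
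\[
\|Q\Lambda y(t_{j+1})\|\le\tau_j\rho/(2C_0)=\tau_{j+1}\rho/C_0 .
\]
Hence the solution $y_\nu$ extends to $T$, and $Q\Lambda y_\nu(T)=0$.

The map $\nu\mapsto y_\nu(T)$ is continuous, as the uniform limit of the maps $\nu\mapsto y_\nu(t_j)$. Also $\|P\Lambda y_\nu(T)-\rho\nu\|\le\rho$. By Brouwer's theorem, $\nu\mapsto\nu-\rho^{-1}P\Lambda y_\nu(T)$ has a fixed point in $\B$, and there $\Lambda y_\nu(T)=0$.
\end{proof}

In case (b) we first solve exactly the equation in which the state is frozen at $0$. Set $g(t,v):=\tilde B(t)v+{\mathcal N}(t,0,v)$, so that $\|g(t,v)\|\le\beta\|v\|$.

\begin{lemma}\label{pulse}
In case (b) there exists $C_1\ge1$ with the following property. Let $I'\subset I$ be a compact interval of length $\tau\le1$, and let $0<r\le\bar r$ satisfy $C_1\omega(r)\le\tau^k$. There is a continuous map $e\mapsto v_e$ from $\{e\in QE:C_1\|e\|\le\tau^{2k+1}r\}$ into $C^0(I',Y)$ such that
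\[
Q\int_{I'}g(t,v_e(t))\,dt=e,\qquad\|v_e\|_\infty\le r,\qquad\|v_e\|_{L^1}\le C_1\tau^{-k}\|e\|,
\]
and $v_e$ vanishes at the ends of $I'$ and outside a set of measure $\tau^{k+1}$.
\end{lemma}

\begin{proof}
By (C$_k$) there is a continuous $\sigma:QE\to C^0(I',Y)$ such that $Q\int_{I'}\tilde B\sigma(e)=e$ and $\|\sigma(e)\|_\infty\le C_0\tau^{-k-1}\|e\|$, where $C_0\ge1$ does not depend on $I'$. We take $C_1:=8\kappa C_0$.

Divide $I'$ into finitely many intervals $I_l$ on which the oscillation of $\tilde B$ is at most $\omega(r)$. In $I_l$ choose disjoint open intervals of lengths $2^{-i}\tau^k|I_l|$, $i\ge1$. Let $\psi_{l,i}$ be the tent function of integral $1$ based on the $i$-th of them. The operators $S_iv:=\sum_l\psi_{l,i}\int_{I_l}v$ satisfy $\|S_iv\|_{L^1}\le\|v\|_{L^1}$ and
\[
\|S_iv\|_\infty\le2^{i+1}\tau^{-k}\|v\|_\infty,\qquad
\Big\|\int_{I'}\tilde B(S_iv-v)\Big\|\le\omega(r)\|v\|_{L^1}.
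\]

Define $e_1:=e$, $v_i:=S_i\sigma(e_i)$ and $e_{i+1}:=e_i-Q\int_{I'}g(t,v_i(t))\,dt$. If $\|e_i\|\le4^{1-i}\|e\|$, then $\|v_i\|_\infty\le2^{-i}r$, and therefore
\[
\|e_{i+1}\|\le2\kappa\,\omega(r)\,C_0\tau^{-k}\|e_i\|\le\|e_i\|/4 .
\]
So these bounds hold for every $i$. The series $v_e:=\sum_iv_i$ converges uniformly in $(t,e)$ and satisfies the stated estimates. At each time at most one $v_i$ is nonzero, and $g(t,0)=0$. Hence $Q\int g(t,v_e)=\sum_i(e_i-e_{i+1})=e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop} in case (b)]
Let $s\in I$, $s<T$.

\noindent{\bf 1$^{st}$ step: the time intervals.}
Set $C_2:=8\kappa\beta(L_0+1)$ and $\gamma(r):=(C_1\omega(r))^{1/k}$. Choose $\tau_0>0$ such that
\begin{equation}\label{tau0}
4\tau_0\le T-s,\qquad\kappa C_1C_2\sqrt{\tau_0}\le2^{-2k-1}.
\end{equation}
Since ${\mathcal I}_k(\omega)<\infty$, there is $r_0\in\,]0,\bar r/2]$ such that $\gamma(r_0)\le\tau_0$ and $32\int_0^{r_0}\frac{\gamma}{|\log\gamma|}\frac{dr}r\le T-s$. Define
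\[
r_{j+1}:=\sqrt{\tau_j}\,r_j,\qquad\tau_{j+1}:=\max\{\tau_j/2,\gamma(r_{j+1})\}.
\]
Then $\gamma(r_j)\le\tau_j$ and $\tau_j/2\le\tau_{j+1}\le\tau_j$. If $\tau_{j+1}>\tau_j/2$, then $\tau_j/2\le\gamma\le\tau_j$ on $[r_{j+1},r_j]$, and so
\[
\int_{r_{j+1}}^{r_j}\frac{\gamma}{|\log\gamma|}\frac{dr}r\ge\frac{\tau_j/2}{\log(2/\tau_j)}\cdot\frac12\log\frac1{\tau_j}\ge\frac{\tau_j}8 .
\]
In all cases, $\tau_{j+1}$ is therefore at most $\tau_j/2$ plus eight times this integral. Summation gives $\sum_j\tau_j\le T-s$. We set $t_0:=s$, $t_{j+1}:=t_j+\tau_j$ and $t_\infty:=\lim t_j\le T$.

Let $a_j:=\lambda\tau_j^{k+1}r_j$, where $\lambda$ is determined by $8\kappa\beta a_0=\rho$. For small $\rho$ we have $\lambda\le1$. Moreover
\begin{equation}\label{aj}
a_{j+1}\le a_j/2,\qquad\tau_{j+1}^ka_{j+1}\ge2^{-2k-1}\sqrt{\tau_j}\,\tau_j^ka_j .
\end{equation}
We take $c:=\tau_0^k/(8\kappa^2\beta C_1)$.

\noindent{\bf 2$^{nd}$ step: the component in $QE$.}
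Let ${\mathcal Z}$ be the set of the $\kappa\beta\bar r$-Lipschitz functions $z:[s,t_\infty]\to N$ such that $\|z\|\le4\kappa\beta a_j$ on $[t_j,t_{j+1}]$ for every $j$. It is convex, and it is compact for the uniform norm. For $(\nu,z)\in\B\times{\mathcal Z}$ we solve
\[
\eta'=Q[\tilde B(t)v+{\mathcal N}(t,\eta+z,v)],\qquad\eta(s)=Q\phi(\nu),
\]
choosing $v$ on the successive intervals so that
\begin{equation}\label{ind}
C_1\|\eta(t_j)\|\le\tau_j^ka_j .
\end{equation}
This holds for $j=0$ by the choice of $c$. Assume it for $j$. On $[t_j,t_{j+1}]$ take the control of Lemma \ref{pulse} with $r=\lambda r_j$ and $e=-\eta(t_j)$. Its $L^1$ norm is at most $a_j$.

As long as $\|\eta\|\le4\kappa\beta a_j$, the function $y:=\eta+z$ satisfies $\|y\|\le8\kappa\beta a_j\le r_j$. The difference ${\mathcal N}(t,y,v)-{\mathcal N}(t,0,v)$ has norm at most $L_0\|y\|$ where $v\ne0$, that is on a set of measure at most $\tau_j^{k+1}$. Elsewhere its norm is at most $\omega(r_j)\|y\|\le\tau_j^k\|y\|$. Consequently, over this part of the interval,
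\[
\int\|{\mathcal N}(t,y,v)-{\mathcal N}(t,0,v)\|\le C_2\tau_j^{k+1}a_j\le a_j,\qquad
\int\|\tilde Bv+{\mathcal N}(t,y,v)\|\le2\beta a_j .
\]
It follows that $\|\eta\|\le3\kappa\beta a_j$. So $\eta$ exists, and these estimates hold, on the whole of $[t_j,t_{j+1}]$. The integral of $Qg(t,v)$ cancels $\eta(t_j)$, whence $\|\eta(t_{j+1})\|\le\kappa C_2\tau_j^{k+1}a_j$. By (\ref{tau0}) and (\ref{aj}), this proves (\ref{ind}) for $j+1$. Both $\eta$ and $v$ extend continuously by $0$ at $t_\infty$.

\noindent{\bf 3$^{rd}$ step: the component in $N$.}
Define
\[
z^*(t):=-\int_t^{t_\infty}P[\tilde Bv+{\mathcal N}(\cdot,\eta+z,v)],\qquad
\nu^*:=\nu+\rho^{-1}(z(s)-P\phi(\nu)).
\]
The second step and (\ref{aj}) give $z^*\in{\mathcal Z}$. Since $\|z(s)\|\le\rho/2$ and $\kappa c\le1/2$, we have $\nu^*\in\B$. On each $[s,t_j]$, the pair $(\eta,v)$ depends continuously on $(\nu,z)$, by Lemma \ref{pulse} and Gronwall's lemma. The interval $[t_j,t_\infty]$ contributes at most $4\kappa\beta a_j$ to $z^*$. Hence $(\nu,z)\mapsto(\nu^*,z^*)$ is continuous, and Schauder's theorem provides a fixed point.

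At this point $y=\eta+z$ solves (\ref{eqy}), with $y(s)=\phi(\nu)$ and $y(t_\infty)=0$. We extend $y$ and $v$ by $0$. Finally $\|y\|_\infty\le\rho$ and $\|v\|_\infty\le\lambda r_0\le\tau_0^{-k-1}\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thA}}
We keep the conventions of Subsection \ref{sscorr}. Add the state $x^0(t):=\int_0^tf^0$, and set $\hat x:=(x^0,x)$, $\hat f:=(f^0,f)$, $\hat\Lambda(\xi^0,\xi):=(\xi^0,\Lambda\xi)$ and $\hat A(t)(\xi^0,\xi):=(A^0(t)\xi,A(t)\xi)$. Let $\hat R$ be the resolvent of $\hat A$, and let $\Theta$ be the set of continuity points of $u_0$ in $]0,T[$. We set
\[
w(t,\zeta):=\hat R(T,t)[\hat f(t,x_0(t),\zeta)-\hat f(t,x_0(t),u_0(t))].
\]

\noindent{\bf 1$^{st}$ step: first-order expansions.}
For any process, $\delta:=\hat x-\hat x_0$ satisfies
\begin{equation}\label{voc}
\delta'=\hat A\delta+[\hat f(t,x,u)-\hat f(t,x,u_0)]+[\hat f(t,x,u_0)-\hat f(t,x_0,u_0)-\hat A\delta].
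\end{equation}
If $\|\delta\|_\infty=O(\rho)$, the last bracket is $o(\rho)$ in $L^1$, by (A1), (A2) and dominated convergence.

Fix $s$ as in Proposition \ref{prop}, distinct times $t_1,\dots,t_n\in\Theta\,\cap\,]0,s[$, and $\zeta_1,\dots,\zeta_n\in U$. For $a\in\R_+^n$ and $\xi\in E_0$ in bounded sets, start from $x_0(0)+\rho\xi$ and replace $u_0$ by $\zeta_i$ on $[t_i,t_i+\rho a_i[$. For small $\rho$, Gronwall's lemma shows that the trajectory exists on $[0,s]$, depends continuously on $(a,\xi)$, and satisfies $\|\delta\|_\infty=O(\rho)$. Variation of constants in (\ref{voc}) gives, uniformly in $(a,\xi)$,
\begin{equation}\label{needle}
\hat R(T,s)\delta(s)=\rho\Big[\hat R(T,0)(0,\xi)+\sum_ia_iw(t_i,\zeta_i)\Big]+o(\rho).
\end{equation}

Suppose that the process is continued on $[s,T]$ by Proposition \ref{prop}. By (A1) and (A3), the first bracket of (\ref{voc}) is then bounded by a fixed multiple of $\|v\|$, plus $o(\rho)$. Hence
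\begin{equation}\label{fin}
\|\delta(T)-\hat R(T,s)\delta(s)\|\le C'\rho+o(\rho),
\end{equation}
where $C'$ depends on $s$, but not on $K$ nor on the variations.

\noindent{\bf 2$^{nd}$ step: the cone of variations is proper.}
Let ${\mathcal C}_s\subset\R\times W$ be the closed convex cone generated by $(-1,0)$, by the vectors $\hat\Lambda\hat R(T,0)(0,\xi)$ with $\xi\in E_0$, and by the vectors $\hat\Lambda w(t,\zeta)$ with $t\in\Theta\,\cap\,]0,s[$ and $\zeta\in U$. Suppose that ${\mathcal C}_s=\R\times W$.

Let $(\nu_l)$ be a basis of $N$. For $\nu\in\B$, the vector $(C'+2,\nu)$ is a combination of $(1,0)$ and of the $(0,\pm\nu_l)$, with nonnegative coefficients that are continuous in $\nu$. Approximate each of these finitely many vectors by a nonnegative combination of generators. Move the times slightly to make them distinct, and discard the multiples of $(-1,0)$. We obtain a continuous map $\nu\mapsto(a(\nu),\xi(\nu))$ such that the image under $\hat\Lambda$ of the bracket in (\ref{needle}) has a first component at least $C'+1$ and a second component within $c/2$ of $\nu$.

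For small $\rho$, Proposition \ref{prop} applies to $\phi(\nu):=R(T,s)(x(s)-x_0(s))$. It yields an admissible process. By (\ref{needle}) and (\ref{fin}), this process satisfies $J(x,u)\ge J(x_0,u_0)+\rho-o(\rho)$, which contradicts optimality. In case (b) its control is piecewise continuous.

\noindent{\bf 3$^{rd}$ step: passage to the limit.}
By the Hahn--Banach theorem, some $(\lambda_s,\mu_s)\ne0$ is nonpositive on ${\mathcal C}_s$. In particular $\lambda_s\ge0$. Fix a compact interval $I'$ in the interior of $I$ such that $v\mapsto Q\Lambda\int_{I'}\tilde Bv$ maps $C^0(I',Y)$ onto $QW$. In case (b) any nondegenerate one will do. In case (a) we take it near $T$, since surjectivity is an open condition.

Let $s>\max I'$ and $t\in I'$. Apply $(\lambda_s,\mu_s)$ to $\varepsilon^{-1}\hat\Lambda w(t,u_0(t)+\varepsilon\zeta)$ and let $\varepsilon\downarrow0$. This gives $\mu_s\cdot\Lambda\tilde B(t)\zeta\le C\lambda_s\|\zeta\|$ for all $\zeta\in Y$. By the open mapping theorem,
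\[
\|\mu_s\|\le C\,(\lambda_s+\|\mu_s|_N\|),
\]
with constants independent of $s$. Normalize so that $\lambda_s+\|\mu_s|_N\|=1$, and let $(\lambda_0,\mu)$ be a weak$^*$ cluster point as $s\to T$. It is nonzero because $N$ is finite-dimensional, and it is nonpositive on every ${\mathcal C}_s$.

Define $p$ by $(\lambda_0,p(t)):=(\lambda_0,\mu\circ\Lambda)\circ\hat R(T,t)$. Then (TC) and (AE) hold, and $p(0)$ vanishes on $E_0$. Condition (MP) holds on $\Theta$, hence on $[0,T]$. \qed

\subsection{Proof of Theorem \ref{thB}}
We begin with sufficiency. Case (a) is Theorem \ref{thA} (a). In case (b) we check (C$_k$) by the usual moment argument, cf.\ \cite[Proposition 1.7]{Ma}. Let $N$ be a complement of the range of ${\mathcal K}_k$. Choose polynomials $\varphi_j$ such that $\int_0^1\frac{(-s)^l}{l!}\varphi_j(s)\,ds=\delta_{lj}$ for $0\le j,l\le k$. For $v(t):=\sum_j\tau^{-j-1}\varphi_j(\frac{t-t_0}\tau)\zeta_j$ we have
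\[
\int_{t_0}^{t_0+\tau}\e^{-tA}Bv(t)\,dt=\e^{-t_0A}({\mathcal K}_k+O(\tau))(\zeta_0,\dots,\zeta_k).
\]
For small $t_0$ and $\tau$ these operators are close to ${\mathcal K}_k$, hence uniformly surjective modulo $N$. So (C$_k$) holds on a short initial interval, and Theorem \ref{thA} (b) applies.

The rest of this subsection proves necessity. Replace $\omega$ by $\min\{\omega,1/2\}$, and then by the average of $\omega(r\e^{-s})$ against a smooth probability density supported in $[0,1]$. Near $0$ the new modulus is comparable to the old one. It is smooth, and $0\le r\omega'(r)\le\omega(r)\le1/2$. We set $\theta(r):=r\omega(r)$ and $\theta(0):=0$.

For $a\in\ell^2$ we write $|a|_n:=(\sum_{i\ge n}a_i^2)^{1/2}$. Fix a smooth function $\chi:\R\to[0,1]$ that vanishes on $]-\infty,1]$ and equals $1$ on $[2,\infty[$. Let $X$ be a Hilbert space and $L\in{\mathcal L}(X,\ell^2)$. We define four maps from $X$ into $\ell^2$, all vanishing at $0$:
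\begin{align*}
\Gamma_L(x)_i&:=\chi\big(|Lx|_i/\theta(\|x\|)\big)\,(Lx)_i, & \Delta_L(x)&:=Lx-\Gamma_L(x),\\
S_L(x)_i&:=\big(\Gamma_L(x)_i^2+4^{-i}\|x\|^2\big)^{1/2}, & \Psi_L(x)&:=\omega(\|x\|)\,(0,S_L(x)_1,S_L(x)_2,\dots).
\end{align*}
The map $\Gamma_L$ removes the small tail of $Lx$. The map $\Psi_L$ turns any activity of the coordinate $i$ into a positive drift of the coordinate $i+1$.

\begin{lemma}\label{cut}
The maps $\Delta_L$ and $\Psi_L$ are Lipschitz, are $C^\infty$ outside $0$, and are $O(\theta(\|x\|))$. On each compact subset of $X\setminus\{0\}$, all but finitely many coordinates of $\Gamma_L$ vanish identically.
\end{lemma}

\begin{proof}
For $x\ne0$, the numbers $q_i(x):=|Lx|_i/\theta(\|x\|)$ decrease to $0$ and are continuous in $x$. So, on a neighborhood of $x$, only finitely many coordinates of $\Gamma_L$ are nonzero. This gives the last assertion and the smoothness.

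The indices such that $q_i\le2$ form a final segment, on which $Lx$ has norm at most $2\theta(\|x\|)$. Hence $\|\Delta_L(x)\|\le2\theta(\|x\|)$. Where $\chi'(q_i)\ne0$ we have $q_i\le2$ and $\|Dq_i\|\le(\|L\|+2)/\theta(\|x\|)$. Therefore
\[
\|D\Gamma_L\|\le\|L\|+2\|\chi'\|_\infty(\|L\|+2).
\]
Thus $\Gamma_L$, $\Delta_L$ and $S_L$ are Lipschitz. The assertions on $\Psi_L$ follow from $S_L(0)=0$ and $r\omega'(r)\le\omega(r)$.
\end{proof}

The next lemma is the place where the divergence of the integral is used.

\begin{lemma}\label{noreturn}
Let $1\le k<\infty$ and ${\mathcal I}_k(\omega)=\infty$. Let $\Phi\in{\mathcal L}(E,\ell^2)$ satisfy $|(\Phi A^jB\zeta)_i|\le8^{-i}\|\zeta\|$ for $0\le j<k$. Let $x\in C^0([0,t_1],E)$ with $x(0)=0$, and let $u\in L^1([0,t_1],Y)$. Assume that the functions $y_j:=\Phi A^jx$ satisfy, in integral form,
\begin{equation}\label{sys}
\left.
\begin{array}{l}
y_0'=\Gamma_{\Phi A}(x)+\Phi Bu+\Psi_{\Phi A^{k+1}}(x)+\Psi_{\Phi A^kB}(u)\\
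y_j'=\Gamma_{\Phi A^{j+1}}(x)+\Phi A^jBu\qquad(0<j<k)\\
y_k'=\Gamma_{\Phi A^{k+1}}(x)+\Gamma_{\Phi A^kB}(u).
\end{array}\right\}
\end{equation}
If $\sup_i8^iy_0(t_1)_i<\infty$, then $x=0$ on $[0,t_1]$.
\end{lemma}

\begin{proof}
Suppose that $x$ is not identically zero. Below, $n$ is large, integrals in time are over $[0,t_1]$, and the positive constants $c$, $C$ may depend on $(x,u)$ but not on $n$. Set
\[
a:=\int\big(S_{\Phi A^{k+1}}(x)+S_{\Phi A^kB}(u)\big)\in\ell^2,\qquad M_n:=|a|_n,\qquad\omega_n:=\omega(M_n).
\]
The sequence $M_n$ decreases to $0$. We have $M_n\ge c2^{-n}$ and $\omega_n\ge cM_n$, so that $8^{-n}\le CM_n\omega_n^2$. Let
\[
m_n:=\meas\{t:M_n\omega_n^2\le\|x(t)\|\le M_n\omega_n^{-2}\}.
\]

\noindent{\bf 1$^{st}$ step: the available compensation.}
Put $Y_j:=\sup_t|y_j(t)|_n$. From (\ref{sys}) we get $Y_k\le M_n$ and
\[
Y_j\le\int|\Gamma_{\Phi A^{j+1}}(x)|_n+CM_n\omega_n^2\qquad(0<j<k).
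\]
Since $|\Gamma_{\Phi A^{j+1}}(x)|_n\le Y_{j+1}$, it follows that $Y_j\le CM_n$ for $1\le j\le k$.

Let $0\le j<k$. At a time where $|\Gamma_{\Phi A^{j+1}}(x)|_n\ne0$ we have $\theta(\|x\|)\le Y_{j+1}\le CM_n$, and hence $\|x\|\le M_n\omega_n^{-2}$. At a time where $\|x\|\le M_n\omega_n^2$, the same quantity is at most $CM_n\omega_n^2$. Therefore $\int|\Gamma_{\Phi A^{j+1}}(x)|_n\le m_nY_{j+1}+CM_n\omega_n^2$. A descending induction on $j$ gives
\begin{equation}\label{upper}
\int|\Gamma_{\Phi A}(x)|_n\le CM_n(m_n^k+\omega_n^2).
\end{equation}

\noindent{\bf 2$^{nd}$ step: the drift to be compensated.}
Let $h\in\ell^2$ be the integral of the two terms $\Psi$ in (\ref{sys}). By the assumption on $y_0(t_1)$,
\[
0\le h_i\le\int|\Gamma_{\Phi A}(x)_i|+C8^{-i}.
\]
Minkowski's inequality and (\ref{upper}) give $|h|_n\le CM_n(m_n^k+\omega_n^2)$.

For a lower bound, let $\varepsilon>0$. In the two integrals that define $a$, discard the times where $\|x\|<\varepsilon$, respectively $\|u\|<\varepsilon$. This changes $a$ by at most $C\varepsilon$ in norm. Because of the shift, $|h|_n\ge\omega(\varepsilon)(M_{n-1}-C\varepsilon)$. Taking for $\varepsilon$ a small fixed multiple of $M_{n-1}$, we find $|h|_n\ge c\,\omega_{n-1}M_{n-1}$.

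The term $M_n\omega_n^2$ is negligible with respect to $\omega_{n-1}M_{n-1}$. Thus $\omega_{n-1}M_{n-1}\le CM_nm_n^k$. Since $M_n\le M_{n-1}$ and $m_n\le t_1$, we obtain
\begin{equation}\label{two}
m_n\ge c\,\omega_{n-1}^{1/k},\qquad M_n\ge\omega_{n-1}^2M_{n-1}.
\end{equation}

\noindent{\bf 3$^{rd}$ step: the time spent at each scale.}
For small $r>0$ choose $n$ such that $M_n<r\le M_{n-1}$. By (\ref{two}), $M_n\ge r\omega(r)^2$, and so $\omega_n\ge\omega(r)M_n/r\ge\omega(r)^3$. Consequently
\begin{equation}\label{window}
\meas\{t:r\omega(r)^8\le\|x(t)\|\le r\omega(r)^{-8}\}\ge c\,\omega(r)^{1/k}.
\end{equation}

We use the variable $l=\log(1/r)$. For large $j$, let $I_j$ be the interval of the $l$ such that $2^j\le|\log\omega(\e^{-l})|<2^{j+1}$, and let $T_j:=\meas\{t:\log(1/\|x(t)\|)\in I_j\}$. Integrate (\ref{window}) over the points of $I_j$ whose distance to its ends exceeds $2^{j+4}$. By Fubini's theorem, the integral of the left-hand side is at most $2^{j+5}T_j$. The rest of $I_j$ has length at most $2^{j+5}$, and there $\omega^{1/k}\le\e^{-2^j/k}$. Hence
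\[
\int_{I_j}\frac{\omega(\e^{-l})^{1/k}}{|\log\omega(\e^{-l})|}\,dl\le32\big(c^{-1}T_j+\e^{-2^j/k}\big).
\]
Since $\sum_jT_j\le t_1$, we get ${\mathcal I}_k(\omega)<\infty$, a contradiction.
\end{proof}

We now assume that (a) and (b) of Theorem \ref{thB} both fail. Then $k\ge1$. We use the following fact. If an operator $S$ between Hilbert spaces has a range of infinite codimension, then every closed subspace $X_0$ of finite codimension contains unit vectors $e$ with $\|S^*e\|$ arbitrarily small. Indeed, if $S^*$ were bounded below on $X_0$, the orthogonal projection onto $X_0$ would map the range of $S$ onto $X_0$.

We apply this to $S=\Lambda B$, recalling that $\Lambda^*$ is bounded below. Every closed subspace of finite codimension of $E$ thus contains unit vectors $d$ in the range of $\Lambda^*$ with $\|B^*d\|$ arbitrarily small.

\vskip1mm
\noindent{\bf 1$^{st}$ step: coordinates, when $k<\infty$.}
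The operator ${\mathcal K}_k^*$ is bounded below on the range of ${\mathcal K}_k$. We claim that there is $\varepsilon>0$ such that every unit vector $e$ in this range with $\|{\mathcal K}_{k-1}^*e\|\le\varepsilon$ satisfies
\begin{equation}\label{indep}
\Big\|\sum_{j=0}^k\alpha_jA^{*j}e\Big\|\ge\varepsilon|\alpha|\qquad(\alpha\in\R^{k+1}).
\end{equation}
Otherwise there are $\alpha\ne0$ and a sequence of unit vectors $e$ in this range along which ${\mathcal K}_{k-1}^*e\to0$ and $\sum_j\alpha_jA^{*j}e\to0$. Let $j$ be the largest index with $\alpha_j\ne0$, and apply $B^*A^{*(k-j)}$. We get $B^*A^{*k}e\to0$, hence ${\mathcal K}_k^*e\to0$, which is impossible.

Choose successively unit vectors $d_1,e_1,\bar e_1,d_2,e_2,\bar e_2,\dots$ with the following properties.
\begin{itemize}
\item $d_i$ lies in the range of $\Lambda^*$, and $\|B^*d_i\|\le8^{-i}$.
\item $e_i$ and $\bar e_i$ lie in the range of ${\mathcal K}_k$, and their images under ${\mathcal K}_{k-1}^*$ have norm at most $\min\{\varepsilon,8^{-i}\}$.
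\item All the blocks $\{d_i\}$, $\{A^{*j}e_i\}_{j\le k}$ and $\{A^{*j}\bar e_i\}_{j\le k}$ are mutually orthogonal.
\end{itemize}
This is possible because the last property imposes finitely many linear conditions at each stage. Define $\Xi\xi:=(\langle d_i,\xi\rangle)_i$, $\Phi\xi:=(\langle e_i,\xi\rangle)_i$ and $\bar\Phi\xi:=(\langle\bar e_i,\xi\rangle)_i$. By (\ref{indep}), the adjoint of
\[
\Pi:=\big(\Xi,(\Phi A^j)_{j\le k},(\bar\Phi A^j)_{j\le k}\big):E\to(\ell^2)^{2k+3}
\]
is bounded below. So $\Pi$ has a bounded linear right inverse.

\noindent{\bf 2$^{nd}$ step: the vector field.}
Let $\alpha\ge0$ be a continuous function on $[0,T]$ that vanishes on $[0,T/2]$ and has integral $\pi/2$. We require the following equations along every trajectory of $x'=Ax+Bu+F(t,x)+G(u)$.
\begin{itemize}
\item The functions $\bar\Phi A^jx$ satisfy (\ref{sys}), with $\bar\Phi$ in place of $\Phi$.
\item The functions $y_j=\Phi A^jx$ satisfy (\ref{sys}), with the term $-\alpha(t)\Delta_\Xi(x)$ added to $y_0'$.
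\item The function $z:=\Xi x$ satisfies $z'=\Gamma_{\Xi A}(x)+\Xi Bu+\alpha(t)\Delta_\Phi(x)$.
\end{itemize}
These right-hand sides differ from the components of $\Pi(Ax+Bu)$ by sums of terms $\Delta$ and $\Psi$, each depending on $(t,x)$ alone or on $u$ alone. We define $F$ and $G$ by applying the right inverse of $\Pi$ to these differences. By Lemma \ref{cut}, $F$ and $G$ have the announced regularity, and $f\in{\mathcal F}(\omega)$.

\noindent{\bf 3$^{rd}$ step: admissible trajectories vanish on $[0,T/2]$.}
Suppose that $(x,u)$ is admissible and that $x$ is not identically zero on $[0,T/2]$. Lemma \ref{noreturn}, applied to $\bar\Phi$, shows that $x(t)\ne0$ for every $t\in[T/2,T]$. By Lemma \ref{cut}, for all large $i$ we have on this interval
\[
y_{0,i}'\ge-\alpha z_i-8^{-i}\|u\|,\qquad z_i'\ge\alpha y_{0,i}-8^{-i}\|u\|.
\]
With $\vartheta(t):=\int_t^T\alpha\in[0,\pi/2]$, the derivative of $y_{0,i}\sin\vartheta+z_i\cos\vartheta$ is therefore at least $-2\cdot8^{-i}\|u\|$. This function equals $y_{0,i}(T/2)$ at $T/2$. At $T$ it equals $z_i(T)$, which is zero because $\Lambda x(T)=0$. Hence $y_{0,i}(T/2)\le C8^{-i}$ for large $i$. Since $\alpha=0$ on $[0,T/2]$, Lemma \ref{noreturn} applies to $\Phi$ with $t_1=T/2$ and gives a contradiction.

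\noindent{\bf 4$^{th}$ step: the case $k=\infty$.}
Now every ${\mathcal K}_j$ has a range of infinite codimension. Truncating the exponential series, we see that the unit vectors $e=e_i$ and $e=\bar e_i$ can be chosen, in any closed subspace of finite codimension, so that $\|B^*\e^{-tA^*}e\|\le8^{-i}$ on $[0,T]$. The $d_i$ satisfy the same conditions as before with respect to $\Lambda^*$ and $B^*$.

List the functions $d_i$, $\e^{-tA^*}e_i$, $\e^{-tA^*}\bar e_i$ as $g_1(t),g_2(t),\dots$, in the order in which they are chosen. Their norms lie between $c_0:=\e^{-T\|A\|}$ and $1/c_0$. We can arrange that $|\langle g_n(t),g_m(t)\rangle|\le c_0^2\,8^{-n}$ for $m<n$ and all $t$. Indeed, this asks the new vector to be almost orthogonal to a compact set, and it suffices to make it orthogonal to a finite net. The Gram matrix is then bounded, and it is at least $c_0^2/2$. So $\Pi(t):=(\Xi,\Phi\e^{-tA},\bar\Phi\e^{-tA})$ has the right inverse $\Pi^*(\Pi\Pi^*)^{-1}$, which is continuous in $t$.

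Set $y_0:=\Phi\e^{-tA}x$, and replace (\ref{sys}) by the single equation
\[
y_0'=\Phi\e^{-tA}Bu+\theta(\|x\|)\,(2^{-i})_i ,
\]
and likewise for $\bar\Phi$. The conclusion of Lemma \ref{noreturn} is now immediate, because $y_{0,i}(t_1)\ge2^{-i}\int_0^{t_1}\theta(\|x\|)-C8^{-i}$. The second and third steps apply without other change than writing $\Delta_\Phi(\e^{-tA}x)$ for $\Delta_\Phi(x)$. Here $G=0$.

\noindent{\bf 5$^{th}$ step: there is no multiplier.}
Since $W\ne\{0\}$ and the triple is qualified, there is $\zeta_0$ with $B\zeta_0\ne0$. Take $f^0(t,\xi,\zeta):=\varphi(t)\langle B\zeta_0,\xi\rangle$, where $\varphi(t):=\max\{T/2-t,0\}$. Then $J=0$ on all admissible processes, so $(0,0)$ is a solution.

Suppose that $(\lambda_0,\mu,p)$ satisfies (TC), (AE) and (MP). Since $DG(0)=0$, (MP) gives $B^*p=0$ on $[0,T]$. Moreover
\[
p(t)=\e^{(T-t)A^*}\Lambda^*\mu+\lambda_0\int_t^T\varphi(s)\,\e^{(s-t)A^*}B\zeta_0\,ds .
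\]
Thus $B^*\e^{(T-t)A^*}\Lambda^*\mu$ vanishes on $[T/2,T]$, and on $[0,T]$ by analyticity. The triple being qualified, $\mu=0$. For $t$ slightly smaller than $T/2$, the equality $\langle p(t),B\zeta_0\rangle=0$ then forces $\lambda_0=0$. So (NN) fails. \qed

\section{Envelope theorems}
Let $Z$ be a Banach space and $\Lambda_Z\in{\mathcal L}(Z,W)$. For $\pi\in Z$ we consider
\[
({\mathcal P},\pi)
\left\{
\begin{array}{cl}
{\rm Maximize} & \int_0^T f^0(t,x(t),u(t),\pi)\,dt\\
{\rm subject\;to} & x'(t)=f(t,x(t),u(t),\pi),\quad u(t)\in U,\\
\null & x(0)=\xi_0,\quad\Lambda x(T)+\Lambda_Z\pi=b.
\end{array}\right.
\]
Its value is $V[\pi]$, with $V[\pi]=-\infty$ when there is no admissible process.

\subsection{Main results}
Let $(x_0,u_0)$ be a solution of $({\mathcal P},\pi_0)$, with $u_0$ piecewise continuous as in Section 2. If we regard $\pi$ as a state with zero derivative, this problem has the form $({\mathcal P})$.
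\begin{itemize}
\item[{\bf (E1)}] With the state $(\xi,\pi)$, the conditions (A1), (A2) and (A3) hold, for some modulus and some interval $I$ containing $T$.
\item[{\bf (E2)}] For $t\in I$, $f^0(t,\cdot)$ is Fr\'echet differentiable at $(x_0(t),u_0(t),\pi_0)$.
\item[{\bf (E3)}] The map $v\mapsto\Lambda\int_IR(T,t)B(t)v(t)\,dt$ sends $C^0(I,Y)$ onto $W$.
\end{itemize}
When $\Lambda B(T)$ is surjective, both (E3) and (LI$_\infty$) hold. We do not assume that the perturbed problems have solutions.

\begin{theorem}\label{thC}
Under (E1), (E2), (E3) and (LI$_\infty$), there is a unique $(\mu,p)$ that satisfies the conclusions of Theorem \ref{thA} with $\lambda_0=1$. Set
\[
{\mathcal G}:=\mu\circ\Lambda_Z+\int_0^T\big(D_\pi f^0+p(t)\circ D_\pi f\big)(t,x_0(t),u_0(t),\pi_0)\,dt .
\]
For all small $\delta\pi\in Z$, the problem $({\mathcal P},\pi_0+\delta\pi)$ has an admissible process, and
\begin{equation}\label{env}
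V[\pi_0+\delta\pi]\ge V[\pi_0]+{\mathcal G}\cdot\delta\pi-o(\|\delta\pi\|).
\end{equation}
\end{theorem}

\begin{corollary}\label{corC}
Under the assumptions of Theorem \ref{thC}, if $V$ is G\^ateaux differentiable at $\pi_0$, its differential is ${\mathcal G}$. Moreover $V$ is Fr\'echet differentiable at $\pi_0$ in each of the following cases.
\begin{itemize}
\item[(i)] $V$ is finite and concave near $\pi_0$.
\item[(ii)] $I=[0,T]$, and for $\pi$ near $\pi_0$ the problem $({\mathcal P},\pi)$ has a solution at uniform distance $O(\|\pi-\pi_0\|)$ from $(x_0,u_0)$.
\end{itemize}
\end{corollary}

In contrast with Theorem \ref{thB}, no condition on the modulus can replace (LI$_\infty$) here.

\begin{theorem}\label{thD}
Let $(A,B,\Lambda)$ be a qualified triple as in Subsection \ref{ssconst}, such that the range of $\Lambda B$ has infinite codimension. Let $\omega$ be any modulus. There is a Lipschitz map $F:E\times\R\to E$, of class $C^\infty$ outside $0$ and of size $O(r\omega(r))$ at distance $r$ from $0$, such that
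\[
x'=Ax+Bu+F(x,\pi),\qquad x(0)=0,\qquad\Lambda x(T)=0
\]
has no solution when $\pi\ne0$. Thus, for $f^0=0$ and $\pi_0=0$, the zero process satisfies (E1), (E2) and (E3), but $V[\pi]=-\infty$ for every $\pi\ne0$.
\end{theorem}

\subsection{Proof of Theorem \ref{thC}}
In this proof $x$, $p$, $\Lambda$ and $R$ refer to the enlarged state $(\xi,\pi)$. The operators $\Lambda R(T,t)B(t)$ are unchanged by this convention.

\noindent{\bf 1$^{st}$ step: the multipliers.}
They exist by Theorem \ref{thA} (a), and (MP) gives $D_\zeta H=0$ along the solution on $I$. If $\lambda_0=0$, this reads $\mu\circ\Lambda R(T,t)B(t)=0$ on $I$, so that $\mu=0$ by (E3). Hence we can take $\lambda_0=1$. The same argument, applied to the difference of two normalized multipliers, gives uniqueness. By (TC) and (AE), the component of $p(0)$ in $Z^*$ is ${\mathcal G}$.

\noindent{\bf 2$^{nd}$ step: admissible processes.}
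Let $T_0:=\min I$. Choose $s$ as in Proposition \ref{prop}, so close to $T$ that the map of (E3) remains surjective when the integral is taken over $[T_0,s]$. Set $\rho:=\|\delta\pi\|$. For $\nu\in\B$ there are continuous controls $v_\nu=O(\rho)$, affine in $\nu$, such that
\[
\Lambda R(T,0)(0,\delta\pi)+\Lambda\int_{T_0}^s\tilde Bv_\nu=\rho\nu .
\]
Start from $(\xi_0,\pi_0+\delta\pi)$, use $u_0$ until $T_0$, and use $u_0+v_\nu$ on $[T_0,s]$. By (A2), (A3) and variation of constants, $y(s)=O(\rho)$ and $\Lambda y(s)=\rho\nu+o(\rho)$, uniformly in $\nu$, and $y(s)$ is continuous in $\nu$. Proposition \ref{prop} then provides an admissible process $(x,u)$ of $({\mathcal P},\pi_0+\delta\pi)$. It lies at uniform distance $O(\rho)$ from $(x_0,u_0)$, and $u=u_0$ outside $I$.

\noindent{\bf 3$^{rd}$ step: the value of such a process.}
Write $\delta:=x-x_0$. An integration by parts and (AE) give
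\begin{align*}
J(x,u)-J(x_0,u_0)={}&p(0)\cdot\delta(0)-p(T)\cdot\delta(T)\\
&+\int_0^T\big[H(t,x,u,p,1)-H(t,x_0,u_0,p,1)-D_\xi H\cdot\delta\big]\,dt,
\end{align*}
where $D_\xi H$ is taken along the solution. The first term is ${\mathcal G}\cdot\delta\pi$. The second vanishes by (TC) and the terminal constraint. The integrand divided by $\rho$ is bounded. It tends pointwise to $0$ by (E1), (E2) and the equality $D_\zeta H=0$ on $I$. Hence
\begin{equation}\label{value}
J(x,u)=V[\pi_0]+{\mathcal G}\cdot\delta\pi+o(\|\delta\pi\|),
\end{equation}
and (\ref{env}) follows. \qed

\subsection{Proof of Corollary \ref{corC}}
The first assertion follows from (\ref{env}), used in two opposite directions. In case (i) we argue as in \cite{BS}: concavity gives $V[\pi_0+\delta\pi]\le2V[\pi_0]-V[\pi_0-\delta\pi]$, and (\ref{env}) for $-\delta\pi$ yields the reverse of (\ref{env}). In case (ii), formula (\ref{value}) applies to the solutions themselves. \qed

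\subsection{Proof of Theorem \ref{thD}}
As in the proof of Theorem \ref{thB}, we smooth $\omega$ and choose an orthonormal sequence $(d_i)$ in the range of $\Lambda^*$ with $\|B^*d_i\|\le8^{-i}$. We define $\Xi$ as before, so that $\Xi\Xi^*={\rm id}$. On $X:=E\times\R$ let $L(\xi,\pi):=\Xi A\xi$ and
\[
F(\xi,\pi):=\Xi^*\big[\theta(\|(\xi,\pi)\|)\,(2^{-i})_i-\Delta_L(\xi,\pi)\big].
\]
Lemma \ref{cut} gives the regularity and the size of $F$.

Let $\pi\ne0$, and let $(x,u)$ be a process with $x(0)=0$. The points $(x(t),\pi)$ form a compact subset of $X\setminus\{0\}$. By Lemma \ref{cut}, for all large $i$,
\[
\langle d_i,x(T)\rangle\ge2^{-i}T\theta(|\pi|)-8^{-i}\|u\|_{L^1}>0 .
\]
Since $d_i$ lies in the range of $\Lambda^*$, it follows that $\Lambda x(T)\ne0$. \qed

\end{document}
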